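# The thinnest envelope for finite-state quantization in minimum bitrate LQG control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-length schemes for LQG control use quantizers with infinitely many outputs, and universal coding of these outputs relies on an envelope for their distribution. We ask how thin this envelope can be made by redesigning the quantizer. The plant is unstable and has full-rank Gaussian noise. The decoder keeps the usual linear predictor and certainty equivalent controller, and selects its codebook using the time, the dither, and a register with $N$ states. The encoder is arbitrary. We prove that if the prediction error is bounded in time-averaged mean square, then outputs beyond the $k$th have long-run frequency at least the reciprocal of a tower of twos of height $(N/\beta+o(1))k$. The constant $\beta$ is an explicit function of the unstable eigenvalues. Under the standard stabilizability and detectability assumptions, periodic codebooks come arbitrarily close to the slope $N/\beta$ for every $N$. They do so with arbitrarily small loss relative to the bitrate and cost guarantees of Cuvelier, Tanaka, and Heath. For large $N$, they can also operate arbitrarily close to the true minimum bitrate.

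## I. Introduction

In this work, we determine how quickly the output distribution of a quantizer in an LQG feedback loop can decay, when the quantizer has only finitely many states with which to adapt. The question arises from Cuvelier, Tanaka, and Heath [1]. They show that the outputs of a dithered uniform quantizer lie in an exponential or power-law envelope class, and they use this to motivate a censoring code with fixed-precision arithmetic. The envelope dictates how fast the cutoffs of such a code must grow and how often long packets occur.

That envelope belongs to one particular quantizer. We ask which part of it is forced by the plant. The answer is a tower of exponentials, and we find the optimal rate at which its height grows.

### A. Literature Review

Quantization followed by entropy coding achieves bitrates near the directed information lower bound [2]–[4]; see [5] for recent bounds. The quantizer of [1] comes from [2]. Envelope classes and censoring codes were introduced in [6].

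Nair and Evans [7] showed that time-invariant quantizers with finitely many outputs cannot stabilize an unstable plant in mean square under unbounded noise. Finite alphabets do suffice for Lyapunov stable plants [8]. They also suffice for unstable plants if the quantizer can zoom through infinitely many scales [9], [10]. For noiseless single-input plants, the coarsest quadratically stabilizing quantizer is logarithmic [11]. These results do not give the optimal decay of the output distribution when the alphabet is infinite and adaptation is limited, and we know of no earlier treatment of that problem.

Several of our tools are borrowed. The converse uses the volume count behind data rate theorems (cf. [10, Theorem 3]). It also uses a positional separation of scales as in [12], and a count of sums familiar from the study of dissociated sets [13]. The construction uses periodic resets, as do finite-memory zero-delay codes [14]. It waits for a chance return to the origin, as do the chaotic quantizers of [15], and it regenerates by Nummelin splitting [16].

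### B. Our contributions

This work makes two contributions. The first is a converse (Theorem III.1). It holds for every encoder and for codebooks that depend arbitrarily on the time and the dither, provided that the register has $N$ states and the prediction error is bounded in time-averaged mean square. Informally, the quantizer must supply $\beta$ new reconstruction points per timestep for each level of a tower of exponentials, and $k$ symbols provide only $Nk$ points.

The second is a matching construction with periodic codebooks (Theorem IV.1). It identifies $N/\beta$ as the optimal slope of the tower's height. It also shows that, for large $N$, nearly optimal envelopes are compatible with nearly minimum bitrate. The linear predictor is assumed to run in exact arithmetic, as in the analysis of [1].

### C. Notation

We write $x^t=(x_0,\dots,x_t)$. The Euclidean and spectral norms are denoted $\|\cdot\|$, and $\|x\|_Q^2=x^{\mathrm T}Qx$. Elementwise rounding is $\lfloor\cdot\rceil$, and $|a|$ is the length of a binary string $a$. Let $\mathrm{tow}(x)=1$ for $x<1$ and $\mathrm{tow}(x)=2^{\mathrm{tow}(x-1)}$ for $x\ge1$. Let $\log^*x$ be the least integer $l\ge0$ with $\mathrm{tow}(l)\ge x$. The letter $c$ denotes a positive constant that may change between occurrences.

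## II. System model and problem formulation

We use the model of [1]. The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^m,$$
with $x_0\sim\mathcal N(0,X_0)$, IID noise $w_t\sim\mathcal N(0,W)$, and $W\succ0$. We assume throughout that
$$h=\sum_{|\lambda|>1}\log_2|\lambda|>0,$$
where the sum runs over the eigenvalues of $A$ with multiplicity.

A causal, possibly randomized encoder observes the state and sends a binary packet $a_t$ over an ideal channel. Both ends observe an independent dither $\delta_t$, IID and uniform on $[-\frac12,\frac12]^m$. Given the past packets, the past controls, and $\delta^t$, the possible packets must form a prefix-free set. The *bitrate* and the *cost* are the upper limits of the time averages of $\mathbb E|a_t|$ and of $\mathbb E[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2]$. We assume that $Q\succeq0$, $\Phi\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. Let $\mathcal L(\gamma)$ be the infimum of the bitrate over all policies with cost at most $\gamma$.

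Let $S\succeq Q$ be the stabilizing solution of the control Riccati equation. Put $\Psi=B^{\mathrm T}SB+\Phi$, $K=-\Psi^{-1}B^{\mathrm T}SA$, and $\Theta=K^{\mathrm T}\Psi K$. We take $\gamma>\mathrm{Tr}(WS)$. Completing squares gives, for any policy with finite second moments,
$$\sum_{t<T}\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2\big]=T\,\mathrm{Tr}(WS)+\sum_{t<T}\mathbb E\|u_t-Kx_t\|_\Psi^2+\mathbb E\|x_0\|^2_{S-Q}-\mathbb E\|x_T\|^2_{S-Q}.\tag{1}$$

In an **$N$-state codec**, the encoder chooses a symbol $q_t\in\mathbb N_+$, which the packet conveys losslessly. The decoder holds a register $s_t\in\{0,\dots,N-1\}$, which may be any function of its past observations. It computes
$$r_t=\phi_t(s_t,q_t,\delta^t),\qquad u_t=K(\bar x_t+r_t),\qquad \bar x_{t+1}=A(\bar x_t+r_t)+Bu_t,$$
with $\bar x_0=0$. The measurable maps $\phi_t$ are the *codebooks*, and $r_t$ is the *correction*. The prediction error $e_t=x_t-\bar x_t$ obeys
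$$e_{t+1}=A(e_t-r_t)+w_t.\tag{2}$$
We call $\|e_t-r_t\|_\Theta^2$ the *distortion*. By (1), the cost is at most $\mathrm{Tr}(WS)$ plus the upper limit of the average expected distortion.

The codec is *stable* if $\Gamma=\limsup_T\frac1T\sum_{t<T}\mathbb E\|e_t\|^2$ is finite. We are interested in the tail
$$\tau(k)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P[q_t>k].$$
If every $q_t$ lies in the envelope class of $f$, meaning that $\mathbb P[q_t=i]\le f(i)$ for all $i$, then $\tau(k)\le\sum_{i>k}f(i)$. A lower bound on $\tau$ therefore limits every envelope.

The design in [1] has $N=1$. Its symbol enumerates $\tilde q_t=\lfloor Ce_t+\delta_t\rceil\in\mathbb Z^m$, and $r_t=J(\tilde q_t-\delta_t)$. Here $C$ and the Kalman gain $J$ are derived from the optimizer of the directed information lower bound $\mathcal R(\gamma)\le\mathcal L(\gamma)$. Its adaptive lossless code does not count toward $N$, since that code does not affect $r_t$. A quantizer that zooms among $N$ step sizes is an $N$-state codec.

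We need the following facts about the design in [1].

**Proposition II.1.** For every $X_0\succeq0$, the errors $e_t$ of this design are subgaussian uniformly in $t$. The outputs $\tilde q_t$ converge in total variation to a limit $\tilde q$ with
$$H(\tilde q)\le\mathcal R(\gamma)+b,\qquad b=m\left(1+\tfrac12\log_2\tfrac{2\pi e}{12}\right).$$
The upper limit of the average expected distortion is at most $\gamma-\mathrm{Tr}(WS)$.

*Proof.* The convergence, the entropy bound, and the cost bound $\gamma$ are in [1, Proposition II.1]. That result also represents $e_t$, in distribution, as a stable linear filter of independent Gaussian and uniform variables. This gives subgaussianity. Since $A+BK$ is stable, $\mathbb E\|x_t\|^2$ is bounded, and the last claim follows from (1). ∎

## III. A lower bound on the envelope

We begin by defining the constant. Let $\varphi$ be the concave, increasing function that linearly interpolates the values $\varphi(j)=\log_2(1+j)$ at $j=0,1,2,\dots$. Define
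$$\beta=\varphi^{-1}(h)=j-1+\frac{h-\log_2j}{\log_2(1+1/j)},\qquad j=\lfloor2^h\rfloor.\tag{3}$$
Thus $\beta$ is the least average number of nonzero corrections that, together with the zero correction, can carry $h$ bits per timestep.

**Theorem III.1.** Let $0<\beta'<\beta$. Every stable $N$-state codec satisfies
$$\tau(k)\ge\frac1{\mathrm{tow}(Nk/\beta'+c)}\qquad\text{for all }k\ge1,$$
where $c$ depends only on $A$, $W$, $\beta'$, and $\Gamma$.

Choose a $d\times m$ matrix $\Pi$ of full row rank with $\Pi A=F\Pi$, where $F$ carries exactly the eigenvalues of $A$ outside the unit circle. Then $|\det F|=2^h$. After a change of coordinates, $\|F^{-1}\|\le\exp(-1/\chi)$ for some positive integer $\chi$. With $z_t=\Pi e_t$ and $v_t=F\Pi r_t$, equation (2) becomes
$$z_{t+1}=Fz_t-v_t+\Pi w_t.\tag{4}$$

Fix $k$. The *entries* at time $t$ are the $Nk$ vectors $F\Pi\phi_t(s,q,\delta^t)$ with $0\le s<N$ and $q\le k$. Let $j_t(\mathcal I)$ count the entries whose norm lies in the interval $\mathcal I$.

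The next lemma says that a burst of noise defeats a codebook with too few entries of moderate size. The difficulty is that large entries can nearly cancel one another and so imitate moderate ones. We limit this effect by adding up the responses to bursts at $M$ different times.

**Lemma III.2.** There are constants $c_1\ge1$ and $c_2>0$, depending only on $A$ and $W$, with the following property. Let $1\le\rho\le U$, and let $M,n\ge1$ be integers. Put $V=\exp(Mn)$ and $n'=(\chi+1)Mn$. Fix the entire dither sequence, and consider consecutive times relabeled $0,\dots,n'$. Call this period *calm* if $\|z_{n'}\|\le V$ and if $q_t\le k$ and $\|v_t\|\le V$ for all $t<n'$. Define
$$G=\sum_{t<Mn}\varphi\big(j_t((\rho,U])\big)+\log_2(M+1)\sum_{t<n'}j_t((U,V])+M\log_2(c_1U^d).$$
If $G<Mnh$, then the conditional probability that the period is not calm is at least $\frac14\exp(-c_2n\rho^2)$.

*Proof.* All probabilities are conditional on the dither. For $0\le i<M$, put $a=in$ and call $[a,a+n)$ the $i$th block.

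Define a law $\mathbb P_i$ by keeping the codec and shifting the noise mean. Whenever $t$ is in block $i$ and $\|v_t\|\le\rho$, give $w_t$ the mean $\Pi^+v_t$, where $\Pi^+$ is a right inverse of $\Pi$. The shift cancels these small corrections in (4). By the chain rule, $D_{\rm KL}(\mathbb P_i\|\mathbb P)\le c_2n\rho^2/2$ nats.

For any event $E$, data processing gives
$$D_{\rm KL}(\mathbb P_i\|\mathbb P)\ge\mathbb P_i[E]\ln(1/\mathbb P[E])-\ln2.$$
The conclusion therefore holds if $\mathbb P_i[\text{not calm}]\ge\frac12$ for some $i$. We assume instead that $\mathbb P_i[\text{calm}]>\frac12$ for every $i$, and show that $G\ge Mnh$.

Let $\mathcal S$ be the set of sums $\sum_{t<n'}F^{-1-t}v'_t$, where each $v'_t$ is zero or an entry of time $t$ with norm in $(U,V]$. Let $\mathcal M_i$ be the set of sums $\sum_{t=a}^{a+n-1}F^{a+n-1-t}v'_t$, where each $v'_t$ is zero or an entry of time $t$ with norm in $(\rho,U]$. Then
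$$\log_2|\mathcal M_i|\le\sum_{t=a}^{a+n-1}\varphi\big(j_t((\rho,U])\big).\tag{5}$$

Under $\mathbb P_i$, let $\xi_t$ be $\Pi w_t$ minus its conditional mean. These vectors are IID $\mathcal N(0,\Pi W\Pi^{\mathrm T})$. The vector
$$Y=F^nz_a+\sum_{a<t<n'}F^{a+n-1-t}\xi_t$$
is independent of $\xi_a$. On the calm event, iterating (4) gives
$$F^{a+n-n'}z_{n'}=F^{n-1}\xi_a+Y-\mu-F^{a+n}\sigma-\sum_{t=a+n}^{n'-1}F^{a+n-1-t}v_t\mathbb 1_{\|v_t\|\le U}$$
for some $\mu\in\mathcal M_i$ and $\sigma\in\mathcal S$.

The left side has norm at most $1$, because $n'-a-n\ge\chi Mn$. Put $\kappa=\sum_{i'\ge0}\|F^{-1}\|^{i'}$. The last sum has norm at most $(\kappa-1)U$. Hence
$$\mathrm{dist}\big(F^{n-1}\xi_a+Y-\mu,\ F^{a+n}\mathcal S\big)\le\kappa U.\tag{6}$$

Choose $r$ with $\mathbb P_i[\|\xi_a\|>r]\le\frac14$. For fixed values of $Y$ and $\mu$, let $\Xi$ be the set of values of $\xi_a$ that have norm at most $r$ and satisfy (6). By independence and a union bound over $\mathcal M_i$, some choice of $Y$ and $\mu$ gives $\Xi$ Gaussian measure at least $1/(4|\mathcal M_i|)$. Fix this choice. The Gaussian density is bounded, so $F^{n-1}\Xi$ has volume at least $c\,2^{nh}/|\mathcal M_i|$.

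Put $D=2(r+\kappa)U$. Take a maximal subset of $F^{n-1}\Xi$ whose points are at least $2\kappa U+\kappa D+U$ apart. Balls of this radius about its points cover $F^{n-1}\Xi$, which bounds its size from below. For each point, select a $\sigma\in\mathcal S$ witnessing (6). We obtain a set $\mathcal S_i\subseteq\mathcal S$ with
$$|\mathcal S_i|\ge\frac{2^{nh}}{c_1U^d|\mathcal M_i|}.\tag{7}$$
Distinct $\sigma,\sigma'\in\mathcal S_i$ satisfy
$$\|F^{(i+1)n}(\sigma-\sigma')\|>\kappa D,\qquad\|F^{in}(\sigma-\sigma')\|\le D.\tag{8}$$
Indeed, $F^{a+n}(\sigma-\sigma')$ is within $2\kappa U$ of $F^{n-1}(\xi-\xi')$ for the corresponding $\xi,\xi'\in\Xi$. The first inequality follows from the separation. The second follows on multiplying by $F^{-n}$, since $\|\xi-\xi'\|\le2r$.

We claim that the sums $\sigma_0+\dots+\sigma_{M-1}$, with $\sigma_i\in\mathcal S_i$, are all distinct. Suppose that two choices first differ at index $i$, and multiply the difference of their sums by $F^{(i+1)n}$. By (8), the $i$th term has norm greater than $\kappa D$. The later terms have total norm at most
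$$\sum_{i'>i}\|F^{-1}\|^{(i'-i-1)n}D\le\kappa D.$$
So the difference is nonzero.

On the other hand, such a sum is determined by how many times it uses each entry with norm in $(U,V]$, and each count lies in $\{0,\dots,M\}$. Therefore
$$\sum_{i<M}\log_2|\mathcal S_i|\le\log_2(M+1)\sum_{t<n'}j_t((U,V]).$$
Combining this with (5) and (7) gives $G\ge Mnh$. ∎

*Proof of Theorem III.1.* Put $\eta=h-\varphi(\beta')>0$. Let $\rho_0$ be large, depending only on $A,W,\beta',\Gamma$, and set $\rho_{l+1}=\exp\exp(\ln^4\rho_l)$. For a horizon $T$, define
$$\bar j(\mathcal I)=\frac1T\sum_{t<T}\mathbb E\,j_t(\mathcal I).$$
This measure has total mass $Nk$. Hence some $l\le Nk/\beta'$ has $\bar j((\rho_l,\rho_{l+1}])\le\beta'$.

Write $\rho=\rho_l$, $I=\lceil\ln^2\rho\rceil$, and $U_i=\exp(\rho^{4i+1})$. For large $\rho_0$ we have $\rho\le U_0<\dots<U_I\le\rho_{l+1}$. So some $i<I$ has $\bar j((U_i,U_{i+1}])\le\beta'/I$. We apply the lemma with
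$$U=U_i,\qquad M=\lceil\rho^3\rceil,\qquad n=\big\lceil(8/\eta)\log_2(c_1U^d)\big\rceil.$$
For large $\rho_0$ we have $Mn\le\rho^4\ln U$, so $V\le U_{i+1}\le\rho_{l+1}$. Only finitely many pairs $(l,i)$ can occur for a given $k$. We may therefore take $T$ large compared with $n'$, whichever pair occurs.

Start the period at a uniformly random time in $\{0,\dots,T-n'-1\}$, and put $\theta=T/(T-n')$. Jensen's inequality gives
$$\frac{\mathbb EG}{Mn}\le\varphi(\theta\beta')+\frac{(\chi+1)\theta\beta'\log_2(M+1)}{I}+\frac\eta8\le h-\frac\eta2$$
for large $\rho_0$ and $T$. Since $G\ge0$, Markov's inequality gives $\mathbb P[G<Mnh]\ge\eta/(2h)$. The lemma now yields
$$\mathbb P[\text{not calm}]\ge\frac\eta{8h}\exp(-c_2n\rho^2)\ge\frac\eta{8h}V^{-1/2}.$$

By stability and (4), the time averages of $\mathbb E\|z_t\|^2$ and $\mathbb E\|v_t\|^2$ are eventually below a constant $\Gamma'$ that depends only on $A,W,\Gamma$. Let $\tau_T$ be the average of $\mathbb P[q_t>k]$ over $t<T$. A union bound and Markov's inequality give
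$$\mathbb P[\text{not calm}]\le2n'\tau_T+4n'\Gamma'V^{-2}.$$
Since $n'=(\chi+1)\ln V$, the last two displays imply $\tau_T\ge1/V\ge1/\rho_{l+1}$ for large $\rho_0$.

Finally, $y_l=\ln\ln\rho_l$ satisfies $y_{l+1}=\exp(4y_l)$. Thus $7y_{l+1}\le2^{7y_l}$ when $y_0\ge3$, and it follows that $\rho_l\le\mathrm{tow}(l+c)$. ∎

The proof uses only (4), which gives two further conclusions.

First, the bound holds for a finite-state controller with no predictor, $u_t=\phi_t(s_t,q_t,\delta^t)$, provided that the state is bounded in time-averaged mean square. Take $z_t=\Pi x_t$ and $v_t=-\Pi Bu_t$.

Second, suppose that the codebook is time-invariant, of the form $\phi(s,q)-J\delta_t$. The dither term can then be moved into $Y$, and the counts $j_t$ become constant integers. Put $\beta^\circ=\lceil2^h\rceil-1$. Some $l\le Nk/\beta^\circ$ has at most $\beta^\circ-1<\beta$ entries in $(\rho_l,\rho_{l+1}]$. The rest of the proof then gives $\tau(k)\ge1/\mathrm{tow}(Nk/\beta^\circ+c)$.

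## IV. A codec that approaches the bound

**Theorem IV.1.** Let $\gamma>\mathrm{Tr}(WS)$, $\epsilon>0$, and $\beta''>\beta$.

1. For every $N\ge1$, there is a stable $N$-state codec with cost at most $\gamma+\epsilon$ and bitrate at most $H(\tilde q)+1+\epsilon\le\mathcal R(\gamma)+b+1+\epsilon$. It uses a single time-invariant prefix code.
2. For every sufficiently large $N$, there is a stable $N$-state codec with cost at most $\gamma+\epsilon$ and bitrate at most $\mathcal L(\gamma)+\epsilon$. Its prefix code depends only on the register.

In both cases the codebooks are periodic in time and use only the current dither. Moreover, for a constant $c$ depending on the codec,
$$\sup_t\mathbb P[q_t>k]\le\frac1{\mathrm{tow}(Nk/\beta''-c)}\qquad\text{for all }k\ge1.\tag{9}$$

The codec alternates between a long block that uses finitely many symbols and a recovery routine. The block determines the bitrate and the cost, while the routine determines the envelope. We describe the routine first. It returns the error to the law $\nu=\mathcal N(0,W/2)$.

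### A. The recovery routine

Divide time into *frames* of $p$ slots, numbered $0,\dots,p-1$. Let $\sigma_i$ and $o_i$ be the singular values and right singular vectors of $A^p$. Let $Z$ be the invertible matrix with columns $Z_i$, where
$$Z_i=\frac{o_i}{3\sqrt m\max(1,\sigma_i)},\qquad\bar n_i=\big\lceil3\sqrt m\max(1,\sigma_i)\big\rceil.$$
Then $\|A^pZ\|\le1/(3\sqrt m)$. If $\|x\|\le1$, the $i$th coordinate of $\lfloor Z^{-1}x\rceil$ has magnitude at most $\bar n_i$. Yamamoto's theorem [17] states that the $p$th roots of the ordered singular values of $A^p$ converge to the ordered moduli of the eigenvalues of $A$. Hence
$$\sum_i\log_2(2\bar n_i+1)=ph+o(p).$$

Let $j=\lfloor2^h\rfloor$ and choose $\beta<\beta_1<\min(\beta'',j)$. Take radices $R_1,\dots,R_{p-2}\in\{j,j+1\}$ with $\sum_i(R_i-1)=p\beta_1+O(1)$. Then $\sum_i\log_2R_i=p\varphi(\beta_1)+O(1)$, and $\varphi(\beta_1)>h$. We can therefore fix $p$ so large that
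$$\Sigma:=1+\sum_i(R_i-1)\le\beta''(p-1),\qquad\prod_iR_i\ge(j+1)^m\prod_i(2\bar n_i+1).$$
Greedy grouping splits the radices into $m$ groups, the $g$th having product at least $2\bar n_g+1$. Each integer in $[0,2\bar n_g]$ has a mixed-radix expansion in group $g$. Let $\pi_i$ be the place value of the $i$th digit.

We say that slot $s$ *delivers* a vector $y$ if its correction is $A^sy$. By (2), a frame that starts with error $e$ and delivers vectors with sum $y_{\rm tot}$ ends with error
$$A^p(e-y_{\rm tot})+\zeta,\tag{10}$$
where $\zeta$ is the Gaussian noise accumulated during the frame.

A *null* symbol has zero correction. The routine sends null symbols until a frame begins. It then runs frames as follows, with $U_l=\mathrm{tow}(l)$.

1. The *level* of the frame is the least $l\ge0$ for which its initial error satisfies $\|e\|\le U_l$. In slot $0$, the encoder sends one of $N$ symbols that have zero correction and set the register to $l\bmod N$.
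2. The encoder computes $n=\lfloor Z^{-1}e/U_l\rceil$ and expands each $n_g+\bar n_g$ in the radices of group $g$.
3. There are $p-1$ tasks, numbered $0,\dots,p-2$. Task $i$ occupies slot $1+((i+\lfloor l/N\rfloor)\bmod(p-1))$.
4. Task $0$ delivers $U_lZ(2\delta-\bar n)$, where $\delta$ is the dither of its slot. A task $i\ge1$ in group $g$ delivers its digit times $U_l\pi_iZ_g$. A zero digit is sent as the null symbol.

For each register value and slot, list the non-null corrections in order of increasing level. The encoder sends a position in this list. Among the levels that share a register value, any $p-1$ consecutive ones put each task in the given slot exactly once. Together they contribute at most $\Sigma$ items. Hence
$$\text{levels }0,\dots,l\text{ occupy at most }\beta''l/N+\Sigma\text{ positions in each list.}\tag{11}$$

We encode each symbol of the routine by two bits for its type, followed by an Elias code [18] for its register value or list position. Packets in a frame of level $l$ then have length at most $cU_l$, with $c$ independent of $N$.

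It remains to specify when the routine stops. Write the error at the end of a frame as $e^+=y+w$, where $w$ is the last noise vector. Let $f_\nu$ and $f_W$ be the densities of $\nu$ and $\mathcal N(0,W)$. There is a $c_0>0$ such that $c_0f_\nu(x)\le f_W(x-y)$ for all $x$ and all $\|y\|\le2$.

If $\|y\|\le2$, the encoder observes $e^+$ and stops with probability $c_0f_\nu(e^+)/f_W(e^+-y)$. Given the history before $w$, the stopping probability is $c_0$, and on stopping $e^+$ has law $\nu$. The final error is thus independent of the duration of the routine and of all its earlier errors and symbols.

**Lemma IV.2.** Start the routine from a random error $e$ that is independent of the subsequent noise and of the dither the routine uses. There is a $c$, independent of $N$, such that with $\Lambda=\mathbb E\exp(c\|e\|)$,
$$\mathbb E\sum_t\big(1+\|e_t\|^2+\|r_t\|^2+|a_t|\big)\le c\Lambda.\tag{12}$$
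The sum runs over the routine. The expected number of frames with level above $l$ is at most $c\Lambda/U_{l+1}$.

*Proof.* Consider a frame of level $l$ with initial error $e'$. The delivered vectors sum to $U_lZ(n+2\delta)$. The first term in (10) is therefore
$$U_lA^pZ(v-2\delta),\qquad v=Z^{-1}e'/U_l-n\in[-\tfrac12,\tfrac12]^m.$$
Its norm is at most $U_l/2$.

With probability $(2U_l)^{-m}$ we have $\|v-2\delta\|_\infty\le1/(2U_l)$, and then this norm is at most $1$. Independently, the contribution of the first $p-1$ noise vectors has norm at most $1$ with a fixed positive probability. Thus every frame of level at most $l$ has two properties:

- It stops the routine with conditional probability at least $U_l^{-m}/c$.
- It is followed by a level above $l$ only if $\|\zeta\|>U_l/2$.

Let $e^0$ be the error at the start of the first frame. The expected number of frames before the routine stops or the level exceeds $l$ is at most $cU_l^m$. Therefore
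$$\mathbb P[\text{some level exceeds }l]\le\mathbb P[\|e^0\|>U_l]+cU_l^m\,\mathbb P[\|\zeta\|>U_l/2]\le\frac{c\,\mathbb E\,2^{(m+3)\|e^0\|}}{U_{l+1}^{m+3}}.$$
The last step uses Markov's inequality, the Gaussian tail, and $U_{l+1}=2^{U_l}$. Fewer than $p$ steps precede the first frame, so the expectation on the right is at most $c\Lambda$.

Let $E_l$ be the expected number of frames at which the largest level seen so far equals $l$. Once that level is reached, the expected number of such frames is at most $cU_l^m$. Hence $E_l\le c\Lambda U_l^{-3}$ for all $l$. Each such frame contributes at most $cU_l^2$ to (12) in conditional expectation, and the initial wait contributes at most $c\Lambda$. Summing over levels proves both claims. ∎

### B. The complete codec

*Proof of Theorem IV.1.* We prove the bounds with a constant multiple of $\epsilon$, which suffices. The codec begins with one recovery. It then repeats *cycles*, each consisting of a block followed by a recovery. Every cycle starts in slot $0$ with a fresh error of law $\nu$, so the cycles are IID.

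For part 1, assign to $n\in\mathbb Z^m$ a Shannon codeword for the weight
$$(1-\epsilon)\,\mathbb P[\tilde q=n]+\tfrac\epsilon2\,3^{-m}2^{-\|n\|_1}.$$
These weights sum to $1-\epsilon/2$. This leaves room for a fixed escape word, which we prefix to every packet of the routine. The codeword lengths are at most $c+\|n\|_1$. By Proposition II.1, they are uniformly integrable along $\tilde q_t$. Their expectations thus converge to a limit no greater than $H(\tilde q)+1-\log_2(1-\epsilon)$.

The block runs the design of [1] for $T_0$ steps. If an output would have $\|\tilde q_t\|_\infty>k_c$, recovery begins at that step instead. The block uses finitely many symbols and does not use the register.

Fix $T_0$ and let $k_c\to\infty$. The expected block length tends to $T_0$. By dominated convergence, the exponential moment of the exit error tends to that of $e_{T_0}$, which is bounded uniformly in $T_0$. For large $k_c$, Lemma IV.2 therefore bounds the recovery's expected bits and distortion by a constant independent of $T_0$.

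The block's expected bits and distortion are at most those of the first $T_0$ steps of the untruncated design. By the renewal-reward theorem, long-run averages equal expected totals per cycle divided by the expected cycle length. Taking $T_0$ large gives the stated bitrate and, by Proposition II.1 and (1), the stated cost. The expected sum of $\|e_t\|^2$ over a cycle is finite, so the codec is stable.

For part 2, use the block constructed in the Appendix. It has finitely many symbols and $N_1$ register states. Its expected length is at least $(1-\epsilon)T_0$. Its expected bits and distortion are at most
$$T_0(\mathcal L(\gamma)+2\epsilon)+c\qquad\text{and}\qquad T_0(\gamma-\mathrm{Tr}(WS)+2\epsilon)+c.$$
Its exit error has $\Lambda\le c$. These constants do not depend on $T_0$ or $N$.

Run the routine on the remaining $N-N_1$ states, with $\beta''$ replaced by some $\beta_2\in(\beta,\beta'')$. In these states, each packet begins with a flag bit that tells the decoder whether a new block is starting. The renewal-reward argument applies as before. Once $T_0$ is fixed, so is $N_1$, and $(N-N_1)/\beta_2\ge N/\beta''$ for all large $N$.

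It remains to prove (9). Number the finitely many block, null, and register-setting symbols first, and the list positions afterward. By (11), there is a $k_0$ such that a symbol above $k_0+\beta''l/N$ occurs only in a frame of level above $l$.

Fix $t$ and sum over the possible starting times of the cycle containing $t$. This bounds $\mathbb P[q_t>k]$ by the expected number of symbols above $k$ in one cycle, plus the corresponding number in the initial recovery. For $k\ge k_0+\beta''l/N$, Lemma IV.2 bounds this by $c/U_{l+1}$, which is at most $1/U_l$ for large $l$. This gives (9). ∎

The two theorems together answer our question.

**Corollary IV.3.** For every $N\ge1$, the supremum of
$$\limsup_{k\to\infty}\frac1k\log^*\frac1{\tau(k)}$$
over stable $N$-state codecs is $N/\beta$. The supremum is unchanged if the codec must have cost at most $\gamma+\epsilon$ and bitrate at most $\mathcal R(\gamma)+b+1+\epsilon$, for any $\gamma>\mathrm{Tr}(WS)$ and $\epsilon>0$.

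The converse also limits packet lengths. Suppose that the prefix code depends only on the time, the dither, and the register. We may then take the packets themselves, ordered by length, as the symbols. In every stable codec of this kind, packets longer than $\ell$ bits have long-run frequency at least $1/\mathrm{tow}(2^{\ell+1}N/\beta'+c)$.

## V. Numerical values

Formula (3) gives $\beta=h$ when $h\le1$, and $\beta=2^h-1$ when $2^h$ is an integer. A scalar plant with $A=2.5$ has $\beta\approx1.55$.

The inverted pendulum in [1] has one unstable continuous-time pole, at about $5.565\ \mathrm{s}^{-1}$. At 100 samples per second, $\beta=h\approx0.080$. With $N=1$, each additional symbol is therefore worth about $12.5$ tower levels asymptotically. With a time-invariant codebook of the form in Section III, it is worth at most one level.

These figures evaluate the asymptotic formulas. We have not simulated the codec, and its additive constants may be large.

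## VI. Conclusions

Within the predictive architecture of [1], with $N$ states of adaptation, the thinnest envelope is the reciprocal of a tower whose height grows with slope $N/\beta$. The slope depends on the plant only through $h$. Doubling the number of register states doubles it, while the plant dimension and the cost target play no role.

Our construction uses a periodic codebook and a randomized encoder with memory. For time-invariant codebooks we have proved only the converse in Section III, and their exact slope remains open. The same is true for controllers that have no linear predictor.

## Appendix: A finite-state block near the minimum bitrate

Take any policy with cost at most $\gamma$ and bitrate at most $\mathcal L(\gamma)+\epsilon$. Mark its variables with primes. We convert steps $1,\dots,T_0$ of this policy into a block.

Let $K^\dagger$ be a matrix such that $KK^\dagger$ is the $\Psi$-orthogonal projector onto the range of $K$. Put $\hat x'_t=K^\dagger u'_t$. Then
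$$\|x'_t-\hat x'_t\|_\Theta\le\|Kx'_t-u'_t\|_\Psi.$$

Choose $H_0$ so that $A-H_0Q^{1/2}$ is stable, and write
$$x'_{t+1}=(A-H_0Q^{1/2})x'_t+H_0Q^{1/2}x'_t+Bu'_t+w'_t.$$
Finite cost then implies that $x'_t$ and $u'_t$ are bounded in time-averaged mean square. So there are arbitrarily large $T_0$ for which $x'_{T_0}$, $x'_{T_0+1}$, and $u'_{T_0}$ have second moments bounded by a fixed constant. For large such $T_0$, equation (1) gives
$$\begin{aligned}\sum_{t=1}^{T_0}\mathbb E|a'_t|&\le T_0(\mathcal L(\gamma)+2\epsilon),\\ \sum_{t=1}^{T_0}\mathbb E\|x'_t-\hat x'_t\|_\Theta^2&\le T_0(\gamma-\mathrm{Tr}(WS)+\epsilon),\\ \mathbb E\|A(x'_{T_0}-\hat x'_{T_0})+w'_{T_0}\|^2&\le c.\end{aligned}\tag{13}$$

*Removing shared randomness.* Write $w'_0=w^{(1)}+w^{(2)}$, with independent summands of law $\nu$. Let $\Omega$ comprise $x'_0$, $a'_0$, $w^{(1)}$, the policy's dither sequence, and its decoder's private randomness. Given $\Omega$, the controls are functions of the packets, and $x'_1=x^\circ+w^{(2)}$ with $x^\circ$ known.

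For almost every $\Omega$, all second moments up to time $T_0+1$ are finite. Also, the possible packets after each possible history remain prefix-free, since further conditioning almost surely only shrinks their support.

Condition the three expectations in (13) on $\Omega$. The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely. By Carathéodory's theorem, a mixture of at most four of these realizations of $\Omega$ satisfies (13). At the start of a block, the encoder draws one of them and announces it with two extra bits.

*Emulating the policy.* Index the block's steps by $1,\dots,T_0$. The encoder identifies the actual initial error, which has law $\nu$, with $w^{(2)}$. It recovers the subsequent noise from the observed states, simulates the primed plant, and sends the primed packets. The decoder applies
$$r_1=\hat x'_1-x^\circ,\qquad r_t=\hat x'_t-A\hat x'_{t-1}-Bu'_{t-1}\quad(t\ge2).$$
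Induction in (2) gives $e_t-r_t=x'_t-\hat x'_t$. Thus (13) bounds the block's bits, its distortion, and its final error.

*Making the block finite.* The chosen realization and the packet history form a node of a countable tree. Keep a finite subtree and store the current node in the register. At a node where packets were discarded, use a shortest discarded packet as an abort signal with zero correction. This preserves the prefix property and does not lengthen any packet.

As the subtree grows, the abort probability tends to zero. By dominated convergence, the expected length, the expected distortion, and the second moment of the final error tend to their untruncated values. Fix a subtree for which the expected length is at least $(1-\epsilon)T_0$, the expected distortion has grown by at most $\epsilon T_0$, and the final error $e$ has $\mathbb E\|e\|^2\le c$. Only finitely many corrections remain, so $e$ has all exponential moments, although they may depend on $T_0$.

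*Bounding the exit error.* Append one step, using one more register state. Its correction is $n=\lfloor e\rceil$ if $\|e\|_\infty\le k_c$, and $n=0$ otherwise. Encode $n$ with at most $c+\|n\|_1$ bits. This step has expected bits and distortion at most $c$. For any fixed $\lambda>0$,
$$\mathbb E\exp(\lambda\|e-n\|)\le\exp(\lambda\sqrt m)+\mathbb E\big[\exp(\lambda\|e\|)\mathbb 1_{\|e\|_\infty>k_c}\big],$$
and the last term tends to zero as $k_c\to\infty$. For large $k_c$, the exit error $A(e-n)+w$ therefore has $\Lambda\le c$, independently of $T_0$. This is the block used in Theorem IV.1. ∎
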